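\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newcommand{\E}{\mathrm{E}}

\begin{document}
\pagestyle{headings}
\mainmatter

\title{Reliable Attribute-Based Object Recognition Using Few Thresholds: Tight Worst-Case Bounds under Unknown Viewing Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Reliable Recognition Using Few Thresholds}
\institute{}
\maketitle

\begin{abstract}
We study an agent that recognizes an object by fusing the outputs of attribute classifiers over repeated observations. The observation laws under the possible viewing conditions are known, but the current condition is not, and it may change. Suppose that $n$ raw observations suffice to decide an attribute. We prove that a classifier with $L$ random thresholds decides it from $O(n^{1+1/L})$ observations, and that in the worst case no classifier that reports only one of $L+1$ outputs does better. Adding an ``uncertain'' output to a binary classifier thus lowers the worst-case cost from $n^2$ to $n^{3/2}$. More generally, when a fixed number $M$ of irredundant attributes is reported by one classifier with $D$ outputs, the worst-case cost is $\Theta(n^{1+1/\lfloor (D-1)/M\rfloor})$, and it is infinite for $D\le M$. This determines the worst-case cost of quantization in testing any fixed number of convex, dominated hypotheses. We also show that deterministic classifiers can need order $n^{M/2}$ outputs to work at all, and that randomness shared with the fusion step but hidden from the environment changes the cost to $\Theta(n(1+(\ln n)/D))$.
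\end{abstract}

\section{Introduction}

An active agent can look at an object many times, and so it can build a reliable decision from unreliable attribute classifiers. The difficulty is that the distribution of a classifier's score moves with distance, illumination, viewing angle and blur. The agent measures only some of these factors.

Luan, Yang, Ferm\"uller and Baras \cite{Luan} proposed giving each attribute classifier two thresholds, so that it answers ``positive'', ``negative'' or ``uncertain''. They argued that fusing such outputs is asymptotically correct when the predictive values are high enough and the detection rate is bounded below. They accepted a larger number of observations as the price. Their analysis assumes that such classifiers exist. It leaves open how large the price is, and whether the second threshold gives an advantage that no single threshold can match.

We answer these questions for arbitrary families of viewing conditions. Our benchmark is the number $n$ of \emph{raw} observations that suffice to decide each attribute when the conditions are unknown. We ask how many observations are needed, in the worst case, once each observation is reduced to one of $D$ outputs.

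For one attribute under one known condition, the answer is $\Theta(n\ln n)$ for every constant $D$ \cite{PJL}, so a second threshold changes only a constant. Under unknown conditions we find that every threshold changes the exponent. One threshold costs $n^2$, two cost $n^{3/2}$, three cost $n^{4/3}$, and order $\ln n$ thresholds are necessary and sufficient to match the raw data. The two-threshold rate is attained by the design of \cite{Luan}, applied to a suitable score, with thresholds drawn at random and with a majority vote as the fusion rule.

The intuition is as follows. Under one viewing condition, the evidence arrives as many weak hints. Under another, it arrives as a few decisive views. A classifier that must serve all conditions has to report evidence of every strength, almost without bias. With few outputs it can do so only by random rounding, and the rounding noise is paid for with more observations. The ``uncertain'' output lets weak evidence be rounded to zero most of the time.

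This work makes three contributions: 1) We construct classifiers and a fusion rule that need $O(n^{1+1/L})$ observations, using either $L$ thresholds per attribute or $ML+1$ joint outputs for a fixed number $M$ of attributes. No independence between attributes is assumed. 2) For every irredundant attribute table, we prove a matching worst-case lower bound against all classifiers with a given number of joint outputs and all fusion rules. 3) We determine what changes when the classifier is deterministic, is retuned between observations, or records its randomness. Table~\ref{tbl} collects the results.

\begin{table}
\centering
\begin{tabular}{|l|l|}
\hline
Classifier with $D\ge2$ outputs & Worst-case number of observations\\
\hline
hard (deterministic) & $\infty$ for $D<c\,n^{M/2}$, \ $\Theta(n)$ for $D\ge C\,n^{M/2}$\\
fixed, randomized & $\infty$ for $D\le M$, otherwise $\Theta(n^{1+1/\lfloor (D-1)/M\rfloor})$\\
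retuned from earlier outputs & $\Theta(n^{1+1/(D-1)})$\\
recorded, hidden randomness & $\Theta(n(1+(\ln n)/D))$\\
\hline
\end{tabular}
\caption{Cost of recognition with error $1/8$, for $M$ irredundant attributes and large $n$. Constants depend only on $M$.}
\label{tbl}
\end{table}

\section{Related Work}

Recognition by fusing attribute classifiers \cite{Lampert} and classification with a reject option \cite{Chow} are both well established. Luan et al.\ \cite{Luan} combine them with repeated observations. Our attribute tables allow unspecified entries, as do the coding matrices of Allwein et al.\ \cite{ASS}.

Fusing quantized observations is the subject of decentralized detection. Tsitsiklis \cite{Tsi} shows that $J(J-1)/2$ distinct quantizers are asymptotically sufficient for $J$ known distributions. For two known distributions, Pensia, Jog and Loh \cite{PJL} prove that the worst-case cost of $D$ outputs is $\Theta(n(1+(\ln n)/D))$; see also Bhatt et al.\ \cite{BNOP}. Kazemi et al.\ \cite{KPJ} show that retuning does not help in that setting.

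Robust versions of this theory \cite{VBP,PJL,SR} rely on least favorable distributions in the sense of Huber \cite{Huber}, which reduce two families to a single pair. Such pairs exist for total variation neighborhoods, but not in general. Without quantization, general convex families are handled by the tests of Le Cam and Birg\'e \cite{LeCam,Birge,GJN}, and adaptive environments by Brand\~ao et al.\ \cite{BHLP}. Our Lemma~\ref{lem:score} is a version of this classical theory. With quantization, the only general bound we know of is the folklore $O(n^2)$, obtained by reporting the result of the best single-observation test. Our lower bound shows that the logarithmic guarantee of \cite{PJL} fails for general convex families, and Theorem~\ref{thm:variants}(c) shows that hidden shared randomness restores it. Acharya et al.\ \cite{ACT} found an advantage of shared randomness in terms of the alphabet size.

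Unbiased random rounding is standard in sensor networks \cite{Luo} and in quantized mean estimation \cite{AC}, and geometrically spaced levels are used in gradient compression \cite{NUQ}. We borrow both ideas. For one-bit mean estimation with finite variance, Lau and Scarlett \cite{LS} prove a tight logarithmic penalty when the learner chooses and knows its threshold queries. To our knowledge, the tight bounds in the first three rows of Table~\ref{tbl} are new, and so is the upper bound in the last row for general families.

\section{Assumptions and Formulation}

This section is organized as follows. Section~\ref{sec:inf} defines the scores and the fusion rule. Section~\ref{sec:upper} bounds the number of observations, and Section~\ref{sec:lower} proves that the bound is optimal. Section~\ref{sec:var} treats the other kinds of classifier, and Section~\ref{sec:train} treats training.

Each object $o_j$ of a finite database $\mathbb O$ has an attribute vector $F^j=[f_{1j},\dots,f_{Mj}]^T$. The entry $f_{ij}\in\{+1,-1,0\}$ says that attribute $i$ is present, absent or unspecified. An attribute \emph{separates} two objects if it is $+1$ on one and $-1$ on the other. We assume that every pair of objects is separated by some attribute, and that every attribute separates some pair. The table is \emph{irredundant} if each attribute has a \emph{critical pair}, meaning two objects that this attribute alone separates. Any table becomes irredundant when superfluous attributes are deleted. Only our lower bounds use this property.

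A \emph{task} consists of a table and, for each $o_j$, a nonempty family $\mathcal P_j$ of laws for the raw observation $X\in\mathcal X$, one law for each viewing condition. All laws have densities with respect to a common $\sigma$-finite measure. Before the $k$-th observation of $o_j$, the environment selects a member of $\mathcal P_j$, and $X^k$ is drawn from it. The selection may be random, and may depend on the design of the system and on the whole past. We can therefore take $\mathcal P_j$ to be convex. The \emph{error} of a system is the supremum of its probability of a wrong answer over all objects and environments.

Let $\mathcal Q_i^{\pm}$ be the convex hull of the families $\mathcal P_j$ with $f_{ij}=\pm1$. The task is \emph{$n$-decidable} if, for each $i$, some test on $n$ raw observations distinguishes $\mathcal Q_i^+$ from $\mathcal Q_i^-$ with error at most $1/8$, where the environment selects members of the true family as above. Suppose, as in \cite{Luan}, that the measurement of an attribute depends only on its value and on the viewing condition. Then it is enough that $n$ raw measurements determine each attribute with this error.

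A \emph{classifier with $D$ outputs} is a possibly randomized map from $\mathcal X$ to a set of size $D$. It may depend on the task, but it is not told the current condition. A \emph{fixed} classifier applies the same map to every observation, with fresh randomness. The fusion step sees only the outputs $Z^1,\dots,Z^K$. Throughout, $\sigma$ denotes a sign and $e_i$ the $i$-th unit vector of $\mathbb R^M$.

\subsection{Inference}\label{sec:inf}

A \emph{score} is a measurable function $T$ with values in $[-\frac12,\frac12]$. It has \emph{margin} $\gamma$ for two families $\mathcal Q^+,\mathcal Q^-$ if
\begin{equation}\label{eq:margin}
\E_P[\sigma T-T^2]\ge\gamma\qquad\text{for }\sigma=\pm1\text{ and all }P\in\mathcal Q^\sigma .
\end{equation}
Necessarily $\gamma\le1/4$. Clipping $t$ to $[-\frac12,\frac12]$ never decreases $\sigma t-t^2$. So any real function that satisfies (\ref{eq:margin}) gives a score with the same margin. The \emph{affinity} of the two families is $\rho=\sup\int\sqrt{p^+p^-}$, taken over their densities $p^\pm$.

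\begin{lemma}\label{lem:score}
Let $\mathcal Q^+,\mathcal Q^-$ have affinity $\rho$.
\begin{enumerate}
\item[(a)] If the families are convex and have densities with respect to a common $\sigma$-finite measure, some score has margin $(1-\rho)/4$.
\item[(b)] If $T$ has margin $\gamma$ and each $X^k$, given the past, has a law in $\mathcal Q^\sigma$, then $\Pr(\sigma\sum_{k\le K}T(X^k)\le0)\le e^{-\gamma K}$.
\item[(c)] Every test on $K$ observations has error at least $\rho^{2K}/4$, even if the environment keeps its selection constant.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We may take the dominating measure $\mu$ to be a probability measure. The scores form a convex, weakly compact subset of $L^2(\mu)$. The pairs $(a,b)=(\pi p^+,(1-\pi)p^-)$ with $\pi\in[0,1]$ form a convex set. The function
\[
\Phi(T;a,b)=\int\big[(a-b)T-(a+b)T^2\big]\,d\mu
\]
is affine in $(a,b)$. In $T$ it is concave and norm continuous, hence weakly upper semicontinuous. Fan's minimax theorem \cite{Fan} applies to a concave-convex function that is upper semicontinuous in a first argument ranging over a compact set. It gives $\max_T\inf_{a,b}\Phi=\inf_{a,b}\max_T\Phi$, and the left side is the best margin. On the right, the maximizer is $T=\frac{a}{a+b}-\frac12$, a centered predictive value. It yields
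\[
\int\frac{(a-b)^2}{4(a+b)}\ge\frac14\int(\sqrt a-\sqrt b)^2
\ge\frac{1-2\sqrt{\pi(1-\pi)}\,\rho}{4}\ge\frac{1-\rho}4 .
\]

(b) Since $e^{-\sigma T}\le1-\sigma T+T^2$, each factor $e^{-\sigma T(X^k)}$ has conditional mean at most $e^{-\gamma}$. Apply Markov's inequality to the product.

(c) Let $p,p'$ be the densities of the data under the two hypotheses. The two error probabilities sum to at least $\int\min(p,p')$, and by Cauchy--Schwarz
\begin{equation}\label{eq:lecam}
\int\min(p,p')\ge\frac12\Big(\int\sqrt{pp'}\Big)^2 .
\end{equation}
For independent observations the affinities multiply. \qed
\end{proof}

In an $n$-decidable task, (c) gives $1-2n(1-\rho)\le\rho^{2n}\le1/2$ for each attribute. By (a), each attribute then has a score $T_i$ with margin
\begin{equation}\label{eq:gamma}
\gamma=\frac1{16n}.
\end{equation}

Our classifiers will be unbiased codes for these scores. Each output $Z$ stands for a vector $G(Z)\in\mathbb R^M$ such that, for some $V>0$ and all $i$,
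\begin{equation}\label{eq:code}
\E[G_i\mid X]=T_i(X),\qquad \E[G_i^2\mid X]\le V\big(\gamma+T_i(X)^2\big).
\end{equation}
Let $S_i$ be $G_i/(2V)$ clipped to $[-\frac12,\frac12]$. The recognition result is
\begin{equation}\label{eq:rule}
\mathbb A=\Big\{o_j:\ f_{ij}\sum_{k=1}^K S_i(Z^k)>0\ \text{ for all $i$ with }f_{ij}\ne0\Big\}.
\end{equation}
This set has at most one element, because any two objects are separated.

\begin{lemma}\label{lem:fuse}
If every $T_i$ has margin $\gamma$ and (\ref{eq:code}) holds, then rule (\ref{eq:rule}) has error at most $M\exp(-\gamma K/(4V))$.
\end{lemma}

\begin{proof}
Under any law in $\mathcal Q_i^\sigma$,
\[
\E\Big[\frac{\sigma G_i}{2V}-\frac{G_i^2}{4V^2}\Big]\ge\frac1{2V}\,\E\Big[\sigma T_i-\frac{\gamma+T_i^2}{2}\Big]\ge\frac{\gamma}{4V}.
\]
So $S_i$ has margin $\gamma/(4V)$. Apply Lemma~\ref{lem:score}(b) to each specified attribute of the true object, and take a union bound. \qed
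\end{proof}

\subsection{System Requirement for the Number of Observations}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let the task be $n$-decidable, let $L\ge1$ be an integer and let $0<\delta<1$.
\begin{enumerate}
\item[(a)] There are $M$ fixed attribute classifiers, each comparing its score with $L$ random thresholds, whose fusion has error at most $\delta$ when $K\ge4(16n)^{1+1/L}\ln(M/\delta)$.
\item[(b)] There is one fixed classifier with $ML+1$ outputs whose fusion has error at most $\delta$ when $K\ge8M^4(16n)^{1+1/L}\ln(M/\delta)$.
\end{enumerate}
\end{theorem}

The theorem requires no region of high predictive value and no minimum detection rate. It requires only that the raw observations be sufficient.

\begin{proof}
Take the scores of (\ref{eq:gamma}), and put $r=\gamma^{-1/L}$. Use the $L+1$ levels
\[
\{0,\pm r^{-(m-1)},\dots,\pm r^{0}\}\ \text{ if }L=2m,\qquad
\{\pm r^{-m},\dots,\pm r^{0}\}\ \text{ if }L=2m+1 .
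\]
The smallest positive level is $b=r\sqrt\gamma$ for even $L$, and $b=\sqrt{r\gamma}$ for odd $L$. Place one threshold uniformly at random in each of the $L$ gaps. Map a score $t$ to the level $Y$ that lies in the same cell as $t$. Then $Y$ is one of the two levels next to $t$, and $\E Y=t$.

If $a\le|t|\le ra$ for consecutive positive levels $a$ and $ra$, then $\E Y^2\le ra\,\E|Y|=ra|t|\le rt^2$. If $|t|\le b$, then $\E Y^2=r\sqrt\gamma\,|t|$ for even $L$, and $\E Y^2=r\gamma$ for odd $L$. In all cases
\begin{equation}\label{eq:round}
\E Y^2\le r(\gamma+t^2).
\end{equation}

(a) Let $Y_i$ be the rounding of $T_i(X)$, and put $G_i=Y_i$. Then (\ref{eq:code}) holds with $V=r$, and Lemma~\ref{lem:fuse} gives the claim.

(b) Draw $I$ uniformly from $\{1,\dots,M\}$ and put $G=MY_Ie_I$. This satisfies (\ref{eq:code}) with $V=Mr$. For even $L$ it takes $ML+1$ values, because the zero vector is shared.

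For odd $L$ it takes $M(L+1)$ values, so we merge the $2M$ innermost ones, $\pm Mbe_i$. The simplex with vertices $e_1,\dots,e_M$ and $-\sum_ie_i$ contains $\pm e_i/M$. Indeed, $e_i/M$ lies between $e_i$ and the centroid $0$, and $-e_i/M$ is the average of the vertices other than $e_i$. After scaling by $M^2b$, the simplex contains all the innermost values. Replace each of them by a random vertex with the same mean. This leaves $M(L-1)+M+1=ML+1$ outputs, and adds at most $M^4b^2=M^4r\gamma$ to $\E[G_i^2\mid X]$. Hence (\ref{eq:code}) holds with $V=2M^4r$, and Lemma~\ref{lem:fuse} applies. \qed
\end{proof}

\subsection{Optimality of the Requirement}\label{sec:lower}

We now show that no other classifier or fusion rule improves the exponent.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For every irredundant table with $M$ attributes and every $n\ge n_0(M)$, there is an $n$-decidable task with finite $\mathcal X$ on which every fixed classifier with $D$ outputs, with any fusion rule, satisfies:
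\begin{enumerate}
\item[(a)] If $D\le M$, the error is at least $1/4$ for every $K$.
\item[(b)] If $L=\lfloor(D-1)/M\rfloor\ge1$, error at most $\delta\le1/8$ requires $K\ge cM^{-4}n^{1+1/L}\ln(1/\delta)$.
\end{enumerate}
Both statements hold even if the unknown viewing condition stays constant.
\end{theorem}

For $M=1$, this also shows that Theorem~\ref{thm:upper}(a) is optimal for every $L$, up to an absolute constant. The proof has two steps. We first show that any successful classifier is close to a code of the form (\ref{eq:code}). We then count the outputs that such a code needs.

For large $n$ we can choose $h\le1/(48M)$ such that $1/(2h)$ is an integer and $17/n\le h^2\le20/n$. The task is
\begin{align}\label{eq:task}
\begin{split}
\mathcal X&=\big(h^2\mathbb Z\cap[-\tfrac12,\tfrac12]\big)^M,\\
\mathcal P_j&=\big\{P:\ \E_P[f_{ij}x_i-x_i^2]\ge h^2/8\ \text{ for all $i$ with }f_{ij}\ne0\big\}.
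\end{split}
\end{align}
The coordinates of the grid include all multiples of $h$ in $[-\frac12,\frac12]$. Each $\mathcal P_j$ is a polytope that contains the point mass at $F^j/2$. The score $T_i(x)=x_i$ has margin $h^2/8$. Since $e^{-17/8}<1/8$, Lemma~\ref{lem:score}(b) shows that the task is $n$-decidable.

Fix a critical pair for each attribute. Given a classifier, let $\rho_i$ be the affinity between the families of \emph{output} laws of the $i$-th critical pair.

\begin{lemma}\label{lem:dual}
Consider any classifier on task (\ref{eq:task}), with a finite or infinite output space. If $1-\rho_i\ge h^2/V$ for some $V>0$, there is a real function $G_i$ of the output such that, for all $x\in\mathcal X$,
\begin{equation}\label{eq:approx}
\big|\E[G_i\mid x]-x_i\big|\le6(h^2+x_i^2),\qquad \E[G_i^2\mid x]\le V(h^2+x_i^2).
\end{equation}
\end{lemma}

\begin{proof}
The output families are convex, and they are dominated because $\mathcal X$ is finite. Lemma~\ref{lem:score}(a) gives a score $g$ on the outputs with margin $\eta=h^2/(4V)$. Write
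\[
a(x)=\E[g\mid x],\qquad s(x)=\E[g^2\mid x],\qquad q(x)=h^2+x_i^2 .
\]

No other attribute separates the critical pair. So there is a point $x^\circ$ with $x^\circ_i=0$ such that $x^\circ_{i'}=f_{i'j}/2$ whenever $i'\ne i$, $o_j$ belongs to the pair and $f_{i'j}\ne0$. For any law $\nu$, let $P$ be the mixture of the point mass at $x^\circ$ and $\nu$, with weights $7/8$ and $1/8$. For both objects, $P$ meets every constraint with $i'\ne i$, since $\frac78\cdot\frac14-\frac18\cdot\frac34=\frac18$. Hence $P$ is a possible law for the object of sign $\sigma$ as soon as $\E_\nu[\sigma x_i-q]\ge0$. Put $A=a+7a(x^\circ)$. The margin of $g$, together with $s(x^\circ)\ge0$, gives
\[
\E_\nu[\sigma x_i-q]\ge0\quad\Longrightarrow\quad\E_\nu[\sigma A-s]\ge8\eta .
\]
The condition on the left is feasible: take $x_i=\sigma/2$. By linear programming duality there are $\lambda_+,\lambda_-\ge0$ such that
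\begin{equation}\label{eq:lag}
\sigma A(x)-s(x)-8\eta\ge\lambda_\sigma\big(\sigma x_i-q(x)\big)\qquad\text{for all }x\text{ and }\sigma .
\end{equation}
Write $\lambda_\sigma=\lambda+\sigma\kappa$, so that $\lambda_\sigma\le2\lambda$. Averaging (\ref{eq:lag}) over $\sigma$ gives
\begin{equation}\label{eq:avg}
s(x)+8\eta\le\lambda q(x)-\kappa x_i .
\end{equation}
At $x_i=0$ this yields $\lambda\ge8\eta/h^2=2/V$. At $x_i=\pm h$ it yields $|\kappa|\le2\lambda h$, and therefore $|\kappa x_i|\le\lambda q(x)$ for all $x$. Now (\ref{eq:avg}) gives $s\le2\lambda q$, and (\ref{eq:lag}) gives
\[
\sigma(A-\lambda x_i)\ge\kappa x_i-\lambda_\sigma q\ge-3\lambda q\qquad\text{for both }\sigma .
\]
So $|A-\lambda x_i|\le3\lambda q$. At $x^\circ$ this reads $8|a(x^\circ)|\le3\lambda h^2$. It follows that $|a-\lambda x_i|\le6\lambda q$, and $G_i=g/\lambda$ satisfies (\ref{eq:approx}). \qed
\end{proof}

\begin{lemma}\label{lem:count}
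Let $0<h\le1/(48M)$. Suppose that $G=(G_1,\dots,G_M)$ satisfies (\ref{eq:approx}), for all $i$, at all points $te_{i'}$ with $1\le i'\le M$, $t\in h\mathbb Z$ and $|t|\le1/48$. Then $V\ge1/4$. If the classifier has $D$ outputs, then also $D\ge M+1$ and
\[
V\ge\tfrac1{128}\,(68M^2h)^{-2/L},\qquad L=\lfloor(D-1)/M\rfloor .
\]
\end{lemma}

\begin{proof}
Let $t$ be a multiple of $h$ with $h\le t\le1/48$. At $x=\sigma te_i$ we have
\begin{equation}\label{eq:axis}
\E[\sigma G_i]\ge t-12t^2\ge\tfrac34t,\qquad\E[G_i^2]\le2Vt^2 .
\end{equation}
Thus $2V\ge9/16$, and $V\ge1/4$. Put $v=\lceil\sqrt V\rceil\le2\sqrt V$ and $B=32v^2\le128V$.

\emph{Large outputs.} Suppose also that $t\ge4Mvh$. At $x=\sigma te_i$ we have $\E|G_{i'}|\le vh$ for $i'\ne i$. With (\ref{eq:axis}), this gives
\[
\E\Big[\sigma G_i-\frac{G_i^2}{8v^2t}-\sum_{i'\ne i}|G_{i'}|\Big]\ge\frac{3t}4-\frac t4-\frac t4=\frac t4 .
\]
Some output makes the bracket at least $t/4$. That output satisfies
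\[
t/4\le\sigma G_i<Bt/4,\qquad\sigma G_i>|G_{i'}|\ \text{ for all }i'\ne i .
\]
Now fix a multiple $t_0$ of $h$ with $t_0\ge4Mvh$. Call an output \emph{large} if $\|G\|_\infty\ge t_0/4$, and \emph{small} otherwise. Apply the above with $t=t_0B^l$. The output found determines $i$ and $\sigma$ through its dominant coordinate, and $l$ through its size. Therefore, for $m\ge1$,
\begin{equation}\label{eq:large}
t_0B^{m-1}\le1/48\quad\Longrightarrow\quad\text{there are at least $2Mm$ large outputs.}
\end{equation}

\emph{Small outputs.} At $x=0$ we have $\E\|G\|_\infty\le Mvh$. So for $t_0=8Mvh$ there is at least one small output.

For $t_0=16M^2v^2h$ we claim that there are at least $M+1$. Any $M$ or fewer vectors in $\mathbb R^M$ lie in a closed halfspace whose boundary passes through the origin. So if the claim fails, there is a vector $u$ with $\|u\|_\infty=1$ and $u\cdot G\le0$ on all small outputs. Then $u\cdot G\le4M\|G\|_\infty^2/t_0$ on every output. Choose $i$ and $\sigma$ with $\sigma u_i=1$. At $x=\sigma he_i$, (\ref{eq:approx}) gives
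\[
\frac{3h}4\le h-6(M+1)h^2\le\E[u\cdot G]\le\frac{4M}{t_0}\,(M+1)v^2h^2\le\frac h2,
\]
a contradiction. This proves the claim, and in particular $D\ge M+1$.

\emph{Counting.} By the definition of $L$ we have $D\le M(L+1)$.

If $L=2m-1$, take $t_0=8Mvh=\sqrt{2B}\,Mh$. There are at most $2Mm$ outputs and one is small, so (\ref{eq:large}) forces $t_0B^{m-1}>1/48$. Hence $B^{L/2}>1/(68Mh)$.

If $L=2m$, take $t_0=16M^2v^2h=M^2Bh/2$. There are at most $2Mm+M$ outputs and $M+1$ are small, so again $t_0B^{m-1}>1/48$. Hence $B^{L/2}>1/(24M^2h)$.

In both cases $128V\ge B\ge(68M^2h)^{-2/L}$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
Let $\Delta=\min_i(1-\rho_i)$. A recognition rule distinguishes each critical pair, so by Lemma~\ref{lem:score}(c) its error is at least $(1-\Delta)^{2K}/4$. If $\Delta>0$, Lemmas~\ref{lem:dual} and~\ref{lem:count} apply with $V=h^2/\Delta$. For $D\le M$ this is impossible, so $\Delta=0$ and (a) follows. For $D>M$ we obtain
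\begin{equation}\label{eq:Delta}
\Delta\le h^2\min\big\{4,\ 128\,(68M^2h)^{2/L}\big\}.
\end{equation}
In particular $\Delta\le1/2$, so $1-\Delta\ge e^{-2\Delta}$. Error at most $\delta\le1/8$ then requires
\begin{equation}\label{eq:K}
K\ge\frac{\ln(1/(4\delta))}{4\Delta}\ge\frac{\ln(1/\delta)}{12\Delta}.
\end{equation}
With (\ref{eq:Delta}) and $h^2\le20/n$, this proves (b). \qed
\end{proof}

Letting the agent decide when to stop does not improve the exponent. Suppose that a rule has error at most $1/16$ and uses at most $K$ observations in expectation. By Markov's inequality, it still has error at most $1/8$ when cut off after $\lceil16K\rceil$ observations.

\subsection{Hard, Retuned and Recorded Thresholds}\label{sec:var}

A \emph{hard} classifier is a fixed classifier that uses no randomness. A \emph{retuned} classifier is chosen anew for each observation, as a function of the time and of the earlier outputs. It may be randomized, and the environment can work out which classifier comes next. A \emph{recorded} classifier also uses independent, identically distributed seeds $\omega^k$. The fusion step sees $(\omega^k,Z^k)$, while the environment selects the $k$-th condition without knowing $\omega^k$.

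\begin{theorem}\label{thm:variants}
Fix an irredundant table with $M$ attributes, and let $n\ge n_0(M)$, $D\ge2$ and $\delta\le1/8$. With constants that depend only on $M$, the following hold for recognition with error at most $\delta$.
\begin{enumerate}
\item[(a)] Every $n$-decidable task has a hard classifier with $O(n^{M/2})$ outputs that needs $O(n\ln(1/\delta))$ observations. On task (\ref{eq:task}), every hard classifier with fewer than $(n/12500)^{M/2}$ outputs has error at least $1/4$ for every $K$.
\item[(b)] With retuned classifiers with $D$ outputs, the worst case over $n$-decidable tasks is $\Theta(n^{1+1/(D-1)}\ln(1/\delta))$ observations.
\item[(c)] With recorded classifiers with $D$ outputs, it is $\Theta(n(1+(\ln n)/D)\ln(1/\delta))$.
\end{enumerate}
\end{theorem}

Part (a) shows that the existence of good hard thresholds, which is assumed in \cite{Luan}, is a real restriction on the task. For two objects, the lower bound in (c) is due to \cite{PJL}. We include a short proof that covers every irredundant table.

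\begin{proof}
The upper bounds use the scores of (\ref{eq:gamma}). The lower bounds use task (\ref{eq:task}).

(a) Define $y_0=0$ and $y_{l+1}=y_l+(\gamma+y_l^2)/3$. At most $3/\sqrt\gamma+1$ of these points lie in $[0,\sqrt\gamma)$, and at most $3/y+1$ lie in any interval $[y,2y)$. Summing over dyadic intervals, $O(\sqrt n)$ of them lie in $[0,\frac12]$. Let $R_i$ be $T_i$ rounded toward zero to a point $\pm y_l$, so that $|R_i-T_i|\le(\gamma+T_i^2)/3$. The function $\sigma t/2-t^2/4$ is $\frac34$-Lipschitz on $[-\frac12,\frac12]$. Hence
\[
\frac{\sigma R_i}2-\frac{R_i^2}4\ge\frac{\sigma T_i-T_i^2}2-\frac\gamma4 .
\]
So $R_i/2$ has margin $\gamma/4$. Output $(R_1,\dots,R_M)$, use rule (\ref{eq:rule}) with $S_i=R_i/2$, and apply Lemma~\ref{lem:score}(b).

Conversely, error below $1/4$ requires $\rho_i<1$ for all $i$. Lemma~\ref{lem:dual} then gives a vector $G$ with $\|G(Z(x))-x\|_\infty\le12h^2$ at all grid points $x\in[0,h]^M$. The points of $(25h^2\mathbb Z\cap[0,h])^M$ therefore receive distinct outputs. There are at least $(25h)^{-M}\ge(n/12500)^{M/2}$ such points.

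(b) For the upper bound, cycle through the attributes, using the classifiers of Theorem~\ref{thm:upper}(a) with $L=D-1$.

For the lower bound, consider the first critical pair. Apply Lemma~\ref{lem:dual} with $i=1$, and Lemma~\ref{lem:count} in dimension one along the first axis. They show that every classifier with $D$ outputs has
\[
1-\rho_1\le\Delta:=h^2\min\big\{4,\ 128\,(68h)^{2/(D-1)}\big\}.
\]
By compactness, $\rho_1$ is attained by a pair of laws. At each step the environment finds such a pair for the upcoming classifier, and uses the member that belongs to the true object. After every history of outputs, the two laws of the next output then have affinity at least $1-\Delta$. By induction, the two laws of $(Z^1,\dots,Z^K)$ have affinity at least $(1-\Delta)^K$. Now (\ref{eq:lecam}) leads to (\ref{eq:K}) as before.

(c) The seed consists of a uniform attribute $I$ and $D-1$ independent thresholds $\theta_l\in[-\frac12,\frac12]$ with density
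\[
w(\theta)=\frac1{2\Lambda(\sqrt\gamma+|\theta|)},\qquad\Lambda=\ln\Big(1+\frac1{2\sqrt\gamma}\Big).
\]
The output is the number of thresholds below $t=T_I(X)$. From it and the seed, the fusion step computes $Y_l=(\mathbf 1\{\theta_l<t\}-\mathbf 1\{\theta_l<0\})/w(\theta_l)$. Given $X$ and $I$, these variables are independent, with
\[
\E Y_l=t,\qquad\E Y_l^2=\Lambda\big(2\sqrt\gamma\,|t|+t^2\big)\le2\Lambda(\gamma+t^2).
\]
Let $\bar Y$ be their average. Then $G=M\bar Ye_I$ satisfies (\ref{eq:code}) with $V=M(1+2\Lambda/(D-1))$, and Lemma~\ref{lem:fuse} gives the upper bound.

For the lower bound, regard $(\omega,Z)$ as the output. We may assume $\rho_1<1$. Apply Lemma~\ref{lem:dual} with $V=h^2/(1-\rho_1)$. Let $t$ range over the $N=\Theta(\ln n)$ values $h,2h,4h,\dots$ that do not exceed $1/48$, and put
\[
\phi_t(y)=\max\Big\{0,\ \frac yt-\frac{y^2}{8Vt^2}\Big\}.
\]
By (\ref{eq:axis}), $\E[\phi_t(G_1)\mid te_1]\ge1/2$. Also $\phi_t(y)$ vanishes unless $0<y/t<8V$, so a geometric series gives $\sum_t\phi_t(y)\le16V$ for every $y$. Since the seed is independent of $x$,
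\[
\frac N2\le\sum_t\E_\omega\sum_z\phi_t\big(G_1(\omega,z)\big)\le16VD .
\]
Together with $V\ge1/4$, this gives $1-\rho_1\le h^2\min\{4,32D/N\}$. Now use (\ref{eq:K}) with $\Delta=1-\rho_1$. \qed
\end{proof}

\subsection{System Requirement for the Training Data}\label{sec:train}

The upper bounds use the task only through its scores. When there are finitely many conditions and candidate scores, the scores can be learned at a cost that does not depend on the number of thresholds.

\begin{theorem}\label{thm:train}
Let each $\mathcal P_j$ be the convex hull of the laws under a finite set $\mathbb E$ of conditions. Let a finite set $\mathcal H$ contain, for each attribute, a score with known margin $\gamma>0$. Suppose that we have
\[
N\ge\frac{32}\gamma\ln\frac{M(|\mathbb O||\mathbb E|+|\mathcal H|)}\beta
\]
independent training observations of each object under each condition. Then, with probability at least $1-\beta$, we can find a score with margin $\gamma/16$ for every attribute.
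\end{theorem}

On this event, the upper bounds of Theorems~\ref{thm:upper} and~\ref{thm:variants} hold with $n=1/\gamma$.

\begin{proof}
Fix $i$. Each object with $f_{ij}=\sigma\ne0$ and each condition provide one training set. Accept $T\in\mathcal H$ if the average of $W=\sigma T-T^2/2$ is at least $\gamma/2$ on every such set, and return $T/4$ for any accepted $T$. From $W^2\le2T^2$ and $e^y\le1+y+y^2$ for $|y|\le1$, we get
\[
\E e^{-W/4}\le1-\tfrac14\E[\sigma T-T^2],\qquad
\E e^{W/8}\le1+\tfrac18\E[\sigma T-T^2/4].
\]
By the first bound and Markov's inequality, a score with margin $\gamma$ fails on a given set with probability at most $e^{-N\gamma/8}$. If $T/4$ does not have margin $\gamma/16$, then $\E[\sigma T-T^2/4]<\gamma/4$ for one of the sets. By the second bound, such a $T$ is accepted with probability at most $e^{-N\gamma/32}$. A union bound completes the proof. \qed
\end{proof}

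\section{Examples}

Three worked examples show 1) the form of the two-threshold system; 2) that the worst case already occurs in a simple noise model; and 3) what the results say when no attributes are given.

\smallskip
{\bf EXAMPLE ONE: }For $L=2$, the levels in Theorem~\ref{thm:upper} are $-1,0,1$. For each observation, draw $U$ uniformly from $[0,1]$. Report ``positive'' if $T_i(X)>U$, ``negative'' if $T_i(X)<-U$, and ``uncertain'' otherwise. Rule (\ref{eq:rule}) discards the uncertain outputs and takes a majority vote for each attribute. Its error is at most $M\exp(-K/(256n^{3/2}))$. For a single attribute, Theorem~\ref{thm:lower} shows that no fixed classifier with three outputs has a better worst-case order, and that binary classifiers can need order $n^2$ observations.

\smallskip
{\bf EXAMPLE TWO: }A sensor returns $X=\sigma\varepsilon+\xi$, where $\sigma$ is the attribute and $0<\varepsilon\le1/48$. The law of the noise $\xi$ depends on the viewing condition, and we know only that $\E\xi=0$ and $\E X^2\le1$. The clipped score $\varepsilon X/2$ has margin $\varepsilon^2/4$, so $O(\varepsilon^{-2})$ raw observations suffice. We claim that the best fixed classifier with $D\ge2$ outputs needs
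\[
\Theta\big(\varepsilon^{-2D/(D-1)}\ln(1/\delta)\big)
\]
observations for $\delta\le1/8$. The order is $\varepsilon^{-4}$ with one threshold and $\varepsilon^{-3}$ with two.

The upper bound follows by applying the proof of Theorem~\ref{thm:upper} to this score. For the lower bound, restrict $X$ to the integers $x$ with $|x|\le1/(2\varepsilon)$. We may assume that the output families have affinity $\rho<1$. Take an output score $g$ with margin $\eta=(1-\rho)/4$, and define $a$ and $s$ as in the proof of Lemma~\ref{lem:dual}. Linear programming duality gives real numbers $\lambda_\sigma=\lambda+\sigma\kappa$ and $\tau_\sigma\ge0$ with
\[
\sigma a(x)-s(x)-\eta\ge\lambda_\sigma(\sigma x-\varepsilon)-\tau_\sigma(x^2-1).
\]
Averaging over $\sigma$ gives $s+\eta\le\lambda\varepsilon-\kappa x+\tau(x^2-1)$, where $\tau=(\tau_++\tau_-)/2$. At $x=0$ we find $\eta+\tau\le\lambda\varepsilon$, and at $x=\pm1$ we find $|\kappa|\le\lambda\varepsilon$. Substituting these bounds back gives
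\[
s\le2\lambda\varepsilon(1+x^2),\qquad|a-\lambda x|\le3\lambda\varepsilon(1+x^2).
\]
So $G=\varepsilon g/\lambda$ satisfies (\ref{eq:approx}) in the variable $\varepsilon x$, with $h=\varepsilon$ and $V=8\varepsilon^2/(1-\rho)$. Lemma~\ref{lem:count} and (\ref{eq:K}) prove the claim.

\smallskip
{\bf EXAMPLE THREE: }Suppose only that any two of $J$ objects can be told apart from $n$ raw observations. Introduce one attribute for each pair, equal to $+1$ and $-1$ on that pair and unspecified elsewhere. This table is irredundant, with $M=J(J-1)/2$, and our supposition says exactly that the task is $n$-decidable. So for fixed $J$ and large $n$, the worst-case cost of testing $J$ convex families through a fixed classifier is
\[
\Theta\big(n^{1+1/L}\ln(1/\delta)\big),\qquad L=\Big\lfloor\frac{2(D-1)}{J(J-1)}\Big\rfloor,
\]
and it is infinite if $L=0$. For $J\ge4$ we have $J+1\le M$. Hence there are tasks, solvable from the raw data, on which every fixed classifier that reports an object label or ``uncertain'' fails, however many observations are fused.

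\section{Conclusions}

We determined the worst-case number of observations needed to recognize an object from thresholded attribute scores under unknown viewing conditions. With $L$ unrecorded random thresholds, the cost of deciding an attribute is of order $n^{1+1/L}$. In this model, the ``uncertain'' output advocated by Luan et al.\ gives a polynomial advantage that no binary classifier can match. Randomization is necessary in general. Recording it, while keeping it hidden from the environment, reduces the loss to a logarithmic factor.

Our bounds are worst-case statements, and a particular task may be much easier. They match in $n$, $D$ and $\delta$, but not in their dependence on the number of attributes. Finding that dependence, and computing good scores efficiently from images or point clouds, remain open.

\end{document}
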